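# Exact admissibility conditions for the existence of the signal in the signal plus background model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A count $X=B+S$ is the sum of a Poisson background with known mean $b$ and an independent Poisson signal with unknown mean $\theta$. For estimating $P_\theta[S=0\mid X]$ under squared error loss, Zhang (2006) proved that the uniform prior estimator $\hat p$ is admissible and that the maximum likelihood estimator is inadmissible if $b\ge1$. We determine all admissible estimators, for every $b>0$, by a Hankel matrix condition, and we assign to every other estimator an admissible one that dominates it. We then prove that $\hat p$ remains admissible when any number $k$ of counts are treated simultaneously. This is one case of a sharp threshold. The estimator for a prior density $\exp\{\theta-(\gamma+o(1))\theta/\log\theta\}$ is admissible if $k<1+\gamma/\kappa$ and inadmissible if $k>1+\gamma/\kappa$, where $\kappa=\frac14\max_{0<x<\pi}x\sin x=0.4549\ldots$.

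## 1. Introduction

A search for rare events, such as neutrino oscillations, records a count $X=B+S$ in which background and signal events cannot be told apart. Let $B$ and $S$ be independent Poisson variables with a known mean $b>0$ and an unknown mean $\theta\ge0$. Given $X=n$, the probability that no signal event occurred is
$$p=p_\theta(n)=b^n/(b+\theta)^n .$$
Zhang [16] studied two estimators of $p$ under squared error loss. He proved that $\hat p(n)=P(B=n\mid B\le n)$, which is generalized Bayes for the uniform prior, is admissible. He also proved that the maximum likelihood estimator (MLE) $b^n/(b\vee n)^n$ is inadmissible when $b\ge1$. That proof does not cover $b<1$ and does not produce a better estimator.

Two questions follow. The first is which estimators are admissible. The second arises because experiments usually record counts in many channels. Since Stein [12], it has been known that admissible estimators can become inadmissible when independent problems are combined, and one may ask whether this happens to $\hat p$.

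Section 2 answers the first question completely. An estimator $\delta$ is admissible exactly when $b^n/\delta(n)$ satisfies the Hankel conditions of the moment problem on $[b,\infty)$. Section 3 shows that $\hat p$ is admissible for every number of channels. This is not automatic: for priors that grow fast enough there is a finite critical number of channels, and we compute it. Section 4 transfers the results to the testing problem, and Section 5 discusses earlier work.

## 2. (In)admissibility for one count

Put $\lambda=b+\theta$. An estimator is a sequence $\delta=(\delta_n)_{n\ge0}$ in $[0,1]$. Nothing is lost by this restriction, since truncation to $[0,1]$ cannot increase the loss. Expanding the square in $R(\delta,\theta)=E_\theta[(\delta_X-p)^2]$ gives
$$e^\lambda R(\delta,\theta)=A(\delta,\lambda)+e^{b^2/\lambda},\qquad A(\delta,\lambda)=\sum_{n=0}^\infty\frac{\delta_n^2\lambda^n-2\delta_nb^n}{n!}.\tag{1}$$

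Let $\pi$ be a prior, possibly improper, under which each value of $X$ has finite marginal mass. Let $G$ be the law of $\lambda$ under the normalized measure $e^{-\theta}\pi(d\theta)$. The generalized Bayes estimator is $\delta_n=b^n/m_n$, where $m_n=\int\lambda^n\,dG$. Every probability measure $G$ on $[b,\infty)$ with finite moments arises in this way.

Let $\mathcal M$ be the closure, in the compact space $\prod_n[b^n,\infty]$, of the moment sequences of finitely supported probability measures on $[b,\infty)$. Define a linear functional by $\ell_m(\lambda^n)=m_n$ on the powers for which $m_n<\infty$. We use two classical facts [10, Chapter 3].

* A polynomial $P\ge0$ on $[b,\infty)$ is a sum of terms $q^2$ and $(\lambda-b)q^2$ of degree at most $\deg P$.
* (Stieltjes) A linear functional on all polynomials that is nonnegative on those that are nonnegative on $[b,\infty)$ is integration against a measure on $[b,\infty)$.

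**Lemma 1.** *A sequence $m\in\prod_n[b^n,\infty]$ lies in $\mathcal M$ if and only if $m_0=1$, there is an $N\le\infty$ such that $m_n<\infty$ exactly for $n\le N$, and the matrices*
$$(m_{i+j})_{0\le i,j\le r}\quad(2r\le N),\qquad (m_{i+j+1}-bm_{i+j})_{0\le i,j\le r}\quad(2r+1\le N)\tag{2}$$
*are nonnegative definite. In that case $\ell_m(P)\ge0$ whenever $\deg P\le N$ and $P\ge0$ on $[b,\infty)$.*

*Proof.* Moment sequences satisfy (2) and $m_{n+1}\ge bm_n$, and these properties pass to limits. This gives necessity.

Conversely, (2) and the first fact give the assertion about $\ell_m$. By separation, for each finite $d\le N$ the vector $(m_0,\dots,m_d)$ lies in the closed convex hull of $\{(1,\lambda,\dots,\lambda^d):\lambda\ge b\}$. This suffices if $N=\infty$. If $N<\infty$, take $d=N$, mix each approximating measure with mass $t^{-N-1/2}$ at the point $t$, and let $t\to\infty$. □

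*Improving an estimator.* Given $\delta$, let $d_n(x)=(\delta_nx-b^n)^2/(n!\,x)$. Extend $d_n$ continuously by setting $d_n(\infty)=\infty$ if $\delta_n>0$ and $d_n(\infty)=0$ if $\delta_n=0$. Define
$$\Delta=\min_{m\in\mathcal M}\sum_{n=0}^\infty d_n(m_n).\tag{3}$$
The minimum is attained, by lower semicontinuity. It is finite, because $\sum_n d_n(\lambda^n)=e^\lambda R(\delta,\theta)$.

**Theorem 1.** *Let $m$ attain (3), and put $\delta^*_n=b^n/m_n$. Then*
$$R(\delta^*,\theta)\le R(\delta,\theta)-\Delta e^{-(b+\theta)}\quad\text{for all }\theta\ge0,\tag{4}$$
*and $\delta^*$ is the only estimator satisfying (4).*

*Proof.* Let $N$ be as in Lemma 1. For $n>N$ we have $\delta_n=\delta_n^*=0$, so all sums may be restricted to $n\le N$. In particular $\Delta=\sum m_n(\delta_n-\delta_n^*)^2/n!$.

Fix $\lambda\ge b$. For $0<t<1$, the sequence $(1-t)m_n+t\lambda^n$ lies in $\mathcal M$. Hence the quotients
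$$t^{-1}\big[d_n((1-t)m_n+t\lambda^n)-d_n(m_n)\big]$$
have a nonnegative sum. By convexity they decrease as $t\downarrow0$, and they are bounded above by the summable sequence $d_n(\lambda^n)$. Monotone convergence gives $\sum(\delta_n^2-\delta_n^{*2})(\lambda^n-m_n)/n!\ge0$. Since $b^n=\delta_n^*m_n$,
$$A(\delta,\lambda)-A(\delta^*,\lambda)=\sum\frac{(\delta_n^2-\delta_n^{*2})(\lambda^n-m_n)}{n!}+\Delta\ge\Delta .$$
This proves (4).

Now suppose that $A(\delta',\lambda)\le A(\delta,\lambda)-\Delta$ for all $\lambda\ge b$. If $N<\infty$, letting $\lambda\to\infty$ shows that $\delta'_n=0$ for $n>N$, so $\ell_m$ may be applied to this inequality. If $N=\infty$, interpret $\ell_m$ as integration against a probability measure on $[b,\infty)$ with moments $m_n$. In both cases
$$\ell_mA(\delta',\cdot)=\sum\frac{m_n(\delta_n'-\delta_n^*)^2}{n!}-\sum\frac{\delta_n^*b^n}{n!},$$
and the same formula holds for $\delta$. The last sum is at most $e^b$ and can be cancelled. This leaves $\sum m_n(\delta_n'-\delta_n^*)^2/n!\le0$, so $\delta'=\delta^*$. □

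*The admissible estimators.* We use the convention $b^n/0=\infty$.

**Theorem 2.** *For every $b>0$, the following are equivalent.*

(a) *$\delta$ is admissible.*

(b) *The sequence $m_n=b^n/\delta_n$ satisfies the conditions of Lemma 1.*

(c) *$\delta$ is a pointwise limit of Bayes estimators for finitely supported priors.*

*An everywhere positive estimator is admissible if and only if it is generalized Bayes. Every inadmissible $\delta$ has strictly larger risk, at every $\theta$, than the admissible estimator $\delta^*$.*

*Proof.* Conditions (b) and (c) both say that $(b^n/\delta_n)\in\mathcal M$, which is equivalent to $\Delta=0$. If $\Delta>0$, then (4) gives strict domination. If $\Delta=0$, the uniqueness in Theorem 1 shows that no other estimator has risk everywhere at most that of $\delta$. This proves the equivalence, and with it the admissibility of $\delta^*$. The statement about positive estimators follows from Stieltjes' theorem. □

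**Corollary 1.** *For every $b>0$, any estimator that equals the MLE for all large $n$ is inadmissible.*

*Proof.* Otherwise, Theorem 2 gives a probability measure $G$ on $[b,\infty)$ and an integer $n_0\ge1$ such that $M(z)=\int\lambda^z\,dG$ satisfies $M(n)=n^n$ for $n\ge n_0$. The function $M$ is entire because $b>0$.

For $z=x+iy$ with $x\ge n_0$, Jensen's inequality gives $|M(z)|\le\lceil x\rceil^x\le ex^x$. Also $|z^{-z}|\le x^{-x}e^{\pi|y|/2}$. Thus $z^{-z}M(z)-1$ is $O(e^{\pi|z|/2})$ on this half-plane and vanishes at its integers. By Carlson's theorem [14, §5.81], which allows any exponential rate below $\pi$, it vanishes identically.

By analytic continuation, $M(x)=x^x$ for all $x>0$. This is impossible, since the derivative of $x^x$ is unbounded near $0$. □

A violation of (2) also gives an improvement in closed form. Let $\delta$ be positive, and let $P=\sum a_n\lambda^n$ be nonnegative on $[b,\infty)$ with $\sum a_nb^n/\delta_n<0$. Put $\delta_n'=(\delta_n^2-t\,n!\,a_n)^{1/2}$. Then
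$$A(\delta,\lambda)-A(\delta',\lambda)=tP(\lambda)-t\sum a_nb^n/\delta_n+O(t^2),$$
where the remainder does not depend on $\lambda$. So $\delta'\wedge1$ dominates $\delta$ for small $t>0$.

For the MLE with $b\ge1$, take $r=\lfloor b\rfloor+1$ and $P=(\lambda-b)\lambda^{r-2}(\lambda-K)^2$. Then $\sum a_nb^n/\delta_n$ is a constant minus $2K(r^r-b^r)$, which is negative for large $K$. Only four values of the MLE need to be changed.

## 3. (In)admissibility for several counts

Let $X_1,\dots,X_k$ be independent Poisson counts with means $\lambda_i=b_i+\theta_i$, where the $b_i>0$ are known. We estimate $p_i=(b_i/\lambda_i)^{X_i}$, $1\le i\le k$, under the sum of the squared errors. Each coordinate of a competing estimator may use all the counts.

Consider a prior density proportional to $e^\theta g(\theta)$, where $g$ is a positive continuous probability density on $[0,\infty)$ satisfying
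$$-\log g(\theta)\sim\frac{c\,\theta}{(\log\theta)^\tau}\quad(\theta\to\infty),\qquad c>0,\ \tau\ge0.\tag{5}$$
Set $\gamma=\infty$ if $\tau<1$, $\gamma=c$ if $\tau=1$, and $\gamma=0$ if $\tau>1$. The generalized Bayes estimator is $\boldsymbol\delta=(\delta_1(X_1),\dots,\delta_k(X_k))$, where
$$\delta_i(m)=b_i^m\Big/\int_0^\infty(b_i+\theta)^mg(\theta)\,d\theta,\qquad m=0,1,2,\dots.$$
Finally, let
$$\kappa=\max_{0<\phi<\pi/2}\phi\sin\phi\cos\phi=0.4549\ldots.$$

**Theorem 3.** *Under (5), $\boldsymbol\delta$ is admissible if $\kappa(k-1)<\gamma$ and inadmissible if $\kappa(k-1)>\gamma$.*

The case $k=1$ is contained in Theorem 2, so assume that $s=k-1\ge1$. The letter $C$ denotes a constant that may change from line to line.

*Preliminaries.* For each $\epsilon\in(0,1)$, (5) gives $C^{-1}e^{-2c\theta}\le g(\theta)\le Ce^{-\theta^{1-\epsilon}}$. Stirling's formula then yields
$$\log\delta_i(m)\sim-m\log m.\tag{6}$$

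Let $u=(u_1,\dots,u_k)$ be a bounded function of $n=(n_1,\dots,n_k)$, and put $\Lambda=\sum_i\lambda_i$. As in (1),
$$e^\Lambda[R(\boldsymbol\delta,\theta)-R(\boldsymbol\delta-u,\theta)]=2H(\theta)-Q(\theta).\tag{7}$$
Here $Q=\sum_i\sum_nu_i(n)^2\prod_l\lambda_l^{n_l}/n_l!$ and $H=\sum_iH_i$, with
$$H_i=\sum_{m=0}^\infty\frac{\delta_i(m)\lambda_i^m-b_i^m}{m!}\,U_{i,m},\qquad U_{i,m}=\sum_{n:\,n_i=m}u_i(n)\prod_{l\ne i}\frac{\lambda_l^{n_l}}{n_l!}.\tag{8}$$
All of these are entire functions of $\theta$.

The Lagrange basis polynomials $l_j$ for the nodes $ja/N$, $0\le j\le N$, satisfy
$$\sum_j|l_j(z)|\le\sum_j\frac{(|z|+a)^N}{(a/N)^Nj!\,(N-j)!}\le[2e(1+|z|/a)]^N,\qquad z\in\mathbb C.\tag{9}$$
Consequently the right side bounds $|P(z)|/\max_{[0,a]}|P|$ whenever $\deg P\le N$.

**Lemma 2.** *Let $a_N=2N(\log N)^\tau/c$ and $0<\epsilon<1$. The following hold for all large $N$.*

(a) *If $\deg P\le N$ and $P\ge0$ on $[0,(1+\epsilon)a_N]$, then $\int Pg\ge e^{-3N}\max_{[0,a_N]}P$.*

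(b) *There is a $P$ with $\deg P\le N$, $\int Pg=0$, and $1\le P\le e^{3N}$ on $[0,(1-\epsilon)a_N]$.*

*Proof.* Use the variable $x=2N\theta/a_N$, and let $g_N$ be its density. By (5), for each fixed $K$ and large $N$,
$$\log g_N(x)=-x+o(N)\ \text{ uniformly on }[0,KN],\qquad g_N(x)\le e^{-\sqrt{Nx}/2}\ \text{ for }x\ge N.\tag{10}$$
For the first relation, $\log\theta\sim\log N$ when $N/\log N\le x\le KN$, and both sides are $o(N)$ for smaller $x$. The second follows because $\sqrt\theta/(\log\theta)^\tau$ is eventually increasing.

(a) Normalize $P\ne0$ so that $\max_{[0,2N]}P(x)e^{-x}=1$. Let $J\subset[0,2N]$ be a unit interval containing a maximizer. Markov's inequality $\max_J|P'|\le2N^2\max_JP$ gives $\int_JP\ge\max_JP/(8N^2)$. Hence $\int_JPg_N\ge e^{-o(N)}$, uniformly in $P$.

Substitute $x=N(1+(v+v^{-1})/2)$. The function $P(x)v^{-N}e^{-N-N/v}$ is analytic for $|v|\ge1$, including at infinity. On $|v|=1$ its modulus is $P(x)e^{-x}\le1$. By the maximum principle, for real $v>1$,
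$$|P(x)|\le v^Ne^{N+N/v}=\exp\{x-N[\sinh(\log v)-\log v]\}.$$
In particular, $|P(x)|\le(2e^2x/N)^N$ for $x\ge2N$.

By (10), the latter bound makes the integral of $|P|g_N$ over $[KN,\infty)$ exponentially small in $N$, for a large fixed $K$. The former bound does the same on $[2(1+\epsilon)N,KN]$. Thus $\int Pg_N\ge e^{-o(N)}$. Since $\max_{[0,2N]}P\le e^{2N}$, part (a) follows.

(b) The Laguerre polynomials satisfy $\mathcal L_j(x)^2\le e^x$ for $x\ge0$. For large $j$ they also satisfy $\mathcal L_j(x)^2\ge C^{-1}j^{-2/3}e^x$ on $[4j,4j+1]$. See [13, (7.21.3) and Theorem 8.22.8(c)]. Put
$$j=\lfloor(N-1)/2\rfloor,\qquad\mu=1+\epsilon/2,\qquad y=2(1-\epsilon)N,\qquad q(x)=(y-x)\mathcal L_j(\mu x)^2.$$
The positive part of $qg_N$ has integral at most $e^{(\mu-1)y+o(N)}$. The interval $4j\le\mu x\le4j+1$ contributes at least $e^{(\mu-1)2N/\mu-o(N)}$ to the negative part. Since $2N/\mu$ exceeds $y$ by a fixed multiple of $N$, we have $I=-\int qg_N\ge1$ for large $N$.

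Take $P=1+q/I$. Then $\int Pg_N=0$, and $1\le P\le1+2Ne^{2N}$ on $[0,y]$. □

*Inadmissibility when $\kappa s>\gamma$.* We construct a bounded $u$ for which $H>0$ and $Q\le CH$ on the whole parameter space.

Let $\phi$ attain $\kappa$, and put $\rho=\cos\phi$ and $\omega=\sin\phi\cos\phi\le1/2$. Since $s\phi\omega>\gamma$, we can choose $\beta$, $\gamma'$ and $\xi$ with
$$\beta\omega>1/s,\qquad\gamma'>\gamma,\qquad\xi>0,\qquad\beta\gamma'/2+\xi<\phi/2.\tag{11}$$
Let $\eta=\rho^2+\omega\tan\xi=\rho\cos(\phi-\xi)/\cos\xi$. Then $\rho^2<\eta<\rho$.

*Step 1: perturbations in one coordinate.* For large real $L$, let $N=N(L)=\lceil\beta\gamma'L/(2\log L)\rceil$. Then $a_N/(\beta L)\to\gamma'/\gamma\in(1,\infty]$. Lemma 2(b) and (9) give polynomials $P_L$ of degree at most $N$, depending on $L$ only through $N$, such that
$$\int P_Lg=0,\qquad P_L\ge1\text{ on }[0,\beta L],\qquad|P_L(z)|\le\exp\{5N+N|z|/(\beta L)\}.\tag{12}$$

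Define $w_{i,L}(m)$ by $P_L(\theta_i)=\sum_mw_{i,L}(m)\delta_i(m)\lambda_i^m/m!$. Integrating against $g$ gives $\sum_mw_{i,L}(m)b_i^m/m!=0$. Therefore
$$\sum_mw_{i,L}(m)\frac{\delta_i(m)\lambda_i^m-b_i^m}{m!}=P_L(\theta_i).\tag{13}$$
We have $w_{i,L}(m)=0$ for $m>N$. Uniformly in $m\le N$, Cauchy's estimate on $|\lambda_i|=L$ and (6) give
$$|w_{i,L}(m)|\le e^{o(L)}\frac{m!}{L^m\delta_i(m)}\le e^{(\beta\gamma'/2+o(1))L}.\tag{14}$$

*Step 2: a kernel for the other coordinates.* For $L\in\mathbb R$ and $x\ge0$, define the real functions
$$\Phi_L(x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{i(x\tanh y-Ly)}}{\cosh y}\,dy,\qquad K_L(x)=\cos\xi\;e^{\xi L-x\tan\xi}\,\Phi_L(x).$$
They have the following properties:
$$|K_L(x)|\le Ce^{x(\tan\alpha-\tan\xi)-L(\alpha-\xi)}\quad\text{for }0\le\alpha\le\pi/4,\tag{15}$$
$$\int_{-\infty}^\infty K_L(x)\,dL=1,\qquad K_L(x)>0\ \text{ for }L\ge x.\tag{16}$$

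To obtain (15), shift the contour to $\operatorname{Im}y=-\alpha$, where $\operatorname{Re}(i\tanh y)\le\tan\alpha$. The cases $\alpha=0$ and $\alpha=\pi/4$ show that $K_L(x)$ is integrable in $L$. Fourier inversion on the line $\operatorname{Im}y=-\xi$ then gives the first part of (16).

For the second part, integrate the $y$-derivative of the integrand of $\Phi_L$. This gives $(x\Phi_L')'=(L-x)\Phi_L$, and hence $x\Phi_L'(x)=\int_0^x(L-v)\Phi_L(v)\,dv$. Since $\Phi_L(0)=1/(2\cosh(\pi L/2))>0$, the function $\Phi_L$ cannot have a first zero in $[0,L]$.

Next, $e^{\rho^2\sigma}\Phi_L(\omega\sigma)=\sum_{d\ge0}\psi_L(d)\sigma^d/d!$, with real coefficients
$$\psi_L(d)=\frac{\rho^d}{2\pi}\int_{-\infty}^\infty\left(\frac{\cosh(y+i\phi)}{\cosh y}\right)^d\frac{e^{-iLy}}{\cosh y}\,dy.$$
The quotient in parentheses has modulus one on $\operatorname{Im}y=-\phi/2$. Shifting the contour to that line gives
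$$|\psi_L(d)|\le C\rho^de^{-\phi L/2}.\tag{17}$$

*Step 3: the perturbation.* Let $L_0$ be large; it is chosen in Step 4. With $d=\sum_{l\ne i}n_l$, set
$$u_i(n)=w_{i,L_0}(n_i)\,\eta^d+\cos\xi\int_{L_0}^\infty[w_{i,L}(n_i)-w_{i,L_0}(n_i)]\,e^{\xi L}\psi_L(d)\,dL.$$
By (11) and (14), $|w_{i,L}(m)|e^{(\xi-\phi/2)L}$ decays exponentially in $L$, uniformly in $m$. It vanishes unless $N(L)\ge m$, and $N(L)=o(L)$. Hence (17) gives $|u_i(n)|\le\rho^dV(n_i)$ for a finite sequence $V$ with $V(m)^{1/m}\to0$. In particular, $u$ is bounded.

Put $\sigma_i=\Lambda-\lambda_i$ and $\sigma_*=\max_i\sigma_i$, so that $\sigma_*\ge\Lambda/(1+1/s)\ge\Lambda/2$. For each $\epsilon>0$ we have $\sum_mV(m)^2\lambda^m/m!\le C_\epsilon e^{\epsilon\lambda}$. Taking $\epsilon=(\eta-\rho^2)/2$ gives
$$Q\le C_\epsilon\sum_ie^{\rho^2\sigma_i+\epsilon\lambda_i}\le Ce^{\eta\sigma_*},\tag{18}$$
where $C$ may depend on $L_0$.

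Put $x_i=\omega\sigma_i\le\Lambda/2$. The bounds above justify exchanging sums and integrals in (8). By (13), (16) and the multinomial theorem,
$$H_i=e^{\eta\sigma_i}J_i,\qquad J_i=\int_{-\infty}^\infty P_{L\vee L_0}(\theta_i)\,K_L(x_i)\,dL.$$

*Step 4: positivity.* We claim that $H\ge e^{\eta\sigma_*}/4$ everywhere if $L_0$ is large. The constants in this step do not depend on $L_0$. Let $c_0=\beta\wedge(\pi/4-\xi)$.

Suppose first that $\Lambda\le c_0L_0$. For $L\ge L_0$ we then have $P_L(\theta_i)\ge1$ and $K_L(x_i)>0$. By (15) with $\alpha=\pi/4$,
$$\int_{L_0}^\infty K_L(x_i)\,dL\le Ce^{-c_0L_0/2}<1.$$
So $J_i$ is an average, with nonnegative weights, of numbers that are at least one. Hence $J_i\ge1$ for all $i$, and the claim holds.

Suppose next that $\Lambda>c_0L_0$. Fix a small $\epsilon>0$. For large $L_0$, (12) gives $|P_{L\vee L_0}(\theta_i)|\le e^{\epsilon(\Lambda+(L\vee0))}$. Apply (15) with $\alpha=0$ for $L<0$ and with $\alpha=\xi+2\epsilon$ for $L\ge0$. This yields
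$$|J_i|\le C_\epsilon e^{3\epsilon\Lambda}\quad\text{for every }i.$$

Call $i$ *good* if $\lambda_i\le\beta x_i$, or equivalently if $\sigma_i\ge\Lambda/(1+\beta\omega)$. For good $i$, the product $(P_{L\vee L_0}(\theta_i)-1)K_L(x_i)$ is nonnegative when $L\ge x_i$. Using (15) with $\alpha=0$ on $L<x_i$, we obtain
$$J_i\ge1-Ce^{2\epsilon\Lambda-(\tan\xi-\xi)x_i}\ge1/2,$$
provided that $\epsilon$ is small enough and $L_0$ is then large enough.

By (11), an index attaining $\sigma_*$ is good. Every index that is not good has $\sigma_i\le\sigma_*-c_1\Lambda$, where $c_1=(1+1/s)^{-1}-(1+\beta\omega)^{-1}>0$. Hence
$$H\ge e^{\eta\sigma_*}\big(\tfrac12-kC_\epsilon e^{(3\epsilon-c_1)\Lambda}\big).$$
The claim follows on taking $\epsilon<c_1/3$ and $L_0$ large.

By the claim and (18), $2tH-t^2Q>0$ everywhere for some $t>0$. By (7), $\boldsymbol\delta-tu$ dominates $\boldsymbol\delta$, and so does its truncation to $[0,1]^k$.

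*Admissibility when $\kappa s<\gamma$.* Suppose that $\boldsymbol\delta-u$ dominates $\boldsymbol\delta$, where $|u_i|\le1$ and $u\not\equiv0$. Then $2H\ge Q\ge Q(0)>0$ on $[0,\infty)^k$. Let
$$h=\limsup_{L\to\infty}L^{-1}\log\max_{[0,L]^k}H.$$
We have $h\ge0$, and (6) and (8) give $h\le s$. Write $h=s\rho^2$ with $0\le\rho\le1$. We shall show that the growth rate of $H$ is strictly less than $h$, which is a contradiction.

*Step 1: growth for complex arguments.* Fix $\rho'>\rho$. Since $Q\le2H$,
$$\sum_nu_i(n)^2\prod_l\frac{r^{n_l}}{n_l!}\le Ce^{s\rho'^2r}\quad\text{for all }r\ge0.$$
Replace $r$ by $r/\rho'+m$, keep only the terms with $n_i=m$, and use $m^m\ge m!$. This gives
$$\sum_{n:\,n_i=m}u_i(n)^2\prod_{l\ne i}\frac{(r/\rho')^{n_l}}{n_l!}\le C^{m+1}e^{s\rho'r}.$$
Apply the Cauchy–Schwarz inequality with $\sum\prod_{l\ne i}(r\rho')^{n_l}/n_l!=e^{s\rho'r}$. For complex $\lambda_l$ we obtain
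$$|U_{i,m}|\le C^{m+1}e^{s\rho'r}\quad\text{whenever all }|\lambda_l|\le r.\tag{19}$$

*Step 2: matching moments.* Fix $\gamma'$ with $\kappa s<\gamma'<\gamma$, and let $N=\lfloor\gamma'L/(2\log L)\rfloor$. Then $a_N/L\to\gamma'/\gamma<1$ and $L/a_N=O(\log L)$. By Lemma 2(a) and (9), for large $L$ every $P$ of degree at most $N$ that is nonnegative on $[0,L]$ satisfies
$$\int Pg\ge v_L\max_{[0,L]}P,\qquad v_L=e^{-3N}[2e(1+L/a_N)]^{-N}=e^{-o(L)}.$$

Let $\theta^*$ maximize $H$ on $[0,L]^k$. The functional $P\mapsto\int Pg-v_LP(\theta_i^*)$ is nonnegative on these polynomials. The separation argument of Lemma 1, applied on the compact interval $[0,L]$, represents it by a measure. Adding back the atom gives a probability measure $G_i$ on $[0,L]$ that has the same moments as $g$ up to order $N$ and satisfies $G_i\{\theta_i^*\}\ge v_L$.

Let $\Pi f$ be the polynomial interpolating $f$ at the nodes $jL/(2N)$, $0\le j\le N$. For complex $t$, define a complex measure $\nu_{i,t}$ by
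$$\nu_{i,t}f=\int\big[f(t\theta)-(\Pi f)(t\theta)+(\Pi f)(\theta)\big]\,G_i(d\theta).$$
Then $\nu_{i,1}=G_i$. For every $t$, we have $\nu_{i,t}P=\int Pg$ whenever $\deg P\le N$.

If $|t|\ge1/2$, then $\nu_{i,t}$ is carried by the disc of radius $|t|L$, and by (9) its total variation is at most $e^{CN|t|}$. For real $t\ge1/2$, it is carried by $[0,tL]$.

The function $\Psi(t)=(\nu_{1,t}\otimes\dots\otimes\nu_{k,t})H$ is entire. We claim that, for each $\epsilon>0$ and all large $L$,
$$\max_{[0,L]^k}H\le e^{\epsilon L}\Psi(1),\tag{20}$$
$$|\Psi(t)|\le\exp\{L(s\rho^2+\epsilon)t\}\quad\text{for real }t\ge1/2,\tag{21}$$
$$|\Psi(t)|\le\exp\{L[(s\rho+\epsilon)|t|-\gamma'/2]\}\quad\text{for }|t|\ge1/2.\tag{22}$$

Inequality (20) follows from $H\ge0$ and the atoms at the $\theta_i^*$. Inequality (21) follows from the definition of $h$ and the variation bound, since $N=o(L)$.

For (22), observe that $\nu_{i,t}$ annihilates $\delta_i(m)\lambda_i^m-b_i^m$ when $m\le N$. With $r=|t|L+\max_lb_l$, (8) and (19) therefore give
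$$|\Psi(t)|\le e^{CN|t|+s\rho'r}\sum_i\sum_{m>N}C^{m+1}\frac{\delta_i(m)r^m+b_i^m}{m!}.$$
For any fixed $\epsilon'>0$ we have $r^m/m!\le(\epsilon')^{-m}e^{\epsilon'r}$. By (6), the double sum is then at most $\exp\{\epsilon'r-(1-o(1))N\log N\}$, uniformly in $r$. Since $N\log N\sim\gamma'L/2$, we obtain (22) by taking $\rho'-\rho$ and $\epsilon'$ small.

*Step 3: the maximum principle.* If $\rho\in\{0,1\}$, then $s\rho=h$, and (20) and (22) give the contradiction $h\le h-\gamma'/2$.

Otherwise write $\rho=\cos\phi$ with $0<\phi<\pi/2$. Since $s\rho\phi\sin\phi\le\kappa s<\gamma'$, there is a $\xi\in(0,\phi/2)$ such that $t_0=1/\cos^2\xi$ satisfies
$$s\rho t_0\phi\sin\phi\le\gamma'.$$
On the strip $0\le\operatorname{Re}\zeta\le\phi/2$, put $t=t_0\cos^2\zeta$. There $|t|\ge1/2$ and $|\arg t|\le\phi$, so $|t|\le\operatorname{Re}t/\rho$. Define
$$W(\zeta)=s\rho t_0\big[\cos\zeta\cos(\zeta-\phi)-\zeta\sin\phi\big]+\epsilon t/\rho.$$

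On the line $\operatorname{Re}\zeta=0$, the number $t$ is real and $\operatorname{Re}W\ge(s\rho^2+\epsilon)t$. On the line $\operatorname{Re}\zeta=\phi/2$ we have $\zeta-\phi=-\bar\zeta$, and hence $\operatorname{Re}W\ge(s\rho+\epsilon)|t|-\gamma'/2$. By (21) and (22), $|\Psi(t)e^{-LW(\zeta)}|\le1$ on both lines.

For fixed $L$, this function is at most $\exp(Ce^{2|\operatorname{Im}\zeta|})$ inside the strip, and the strip has width less than $\pi/2$. By the Phragmén–Lindelöf principle, it is bounded by one throughout the strip.

At $\zeta=\xi$ we have $t=1$ and
$$W(\xi)=h-c_2+\epsilon/\rho,\qquad c_2=s\rho t_0\sin\phi\,(\xi-\sin\xi\cos\xi)>0.$$
With (20), this gives $h\le h-c_2+\epsilon+\epsilon/\rho$. The constant $c_2$ does not depend on $\epsilon$, so this is a contradiction for small $\epsilon$. Theorem 3 is proved. □

**Corollary 2.** *Let $\hat p_i$ be the estimator $\hat p$ for background $b_i$. Then $(\hat p_1(X_1),\dots,\hat p_k(X_k))$ is admissible for every $k$ and all $b_1,\dots,b_k>0$. On the other hand, for each integer $k_0\ge1$ there is a prior whose estimator is admissible exactly when $k\le k_0$.*

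*Proof.* The uniform prior has $g(\theta)=e^{-\theta}$, so $\gamma=\infty$. For the second statement, take $\tau=1$ and $c=\kappa(k_0-1/2)$ in (5). □

## 4. A testing problem

To assess $H_0:S=0$ against $H_1:S>0$, one may estimate the indicator $I_{S>0}$ by $1-\delta_X$, as in [16]. Conditioning on $X$ gives
$$E_\theta[(1-\delta_X-I_{S>0})^2]=R(\delta,\theta)+E_\theta[p(1-p)].$$
The last term does not involve $\delta$. The same identity holds in each of $k$ independent channels, after conditioning on all the counts. Risk differences are therefore unchanged, and Theorems 1–3 and both corollaries also hold for estimating the indicators.

## 5. Remarks

Conditioning on $B\le n$ is due to Roe and Woodroofe [8]. Admissibility of procedures derived from it was proved by Woodroofe and Wang [15] for testing, by Zhang and Woodroofe [17] for estimating the signal, and by Zhang [16] for the present problem. The idea of testing $b^n/\delta_n$ against a moment problem comes from Zhang's proof for the MLE. Theorem 2 contains both of his conclusions, and Corollaries 1 and 2 strengthen them.

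The necessity of a generalized Bayes form is a classical type of result; see Sacks [9] and, for Poisson means, Brown and Farrell [2]. Hwang et al. [5] give complete class results for estimating the indicator of a hypothesis about the parameter. Characterizations through moments are known for the binomial model [6, 11]. In the present problem the sample space is infinite, and yet no growth condition on the prior is needed for one count. The projection in Theorem 1 is analogous to that of Csiszár [3].

Gutmann [4] showed that Stein's phenomenon cannot occur with finite sample spaces, and Brown [1] showed that the critical dimension can vary with the loss. In Theorem 3 the model and the loss are fixed, and the tail of the prior determines the critical dimension. The maximum principle argument in Lemma 2(a) is the restricted range argument of Mhaskar and Saff [7]. Up to normalization, $\Phi_L$ is a Coulomb wave function and the $\psi_L(d)$ are Meixner–Pollaczek polynomials. Theorem 3 does not decide the boundary case $\kappa(k-1)=\gamma$.

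**References**

[1] BROWN, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Ann. Statist.* **8** 572–585.

[2] BROWN, L. D. AND FARRELL, R. H. (1985). Complete class theorems for estimation of multivariate Poisson means and related problems. *Ann. Statist.* **13** 706–726.

[3] CSISZÁR, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

[4] GUTMANN, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Ann. Statist.* **10** 1017–1020.

[5] HWANG, J. T., CASELLA, G., ROBERT, C., WELLS, M. T. AND FARRELL, R. H. (1992). Estimation of accuracy in testing. *Ann. Statist.* **20** 490–509.

[6] JOHNSON, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* **42** 1579–1587.

[7] MHASKAR, H. N. AND SAFF, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* **1** 71–91.

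[8] ROE, B. AND WOODROOFE, M. (1999). Improved probability method for estimating signal in the presence of background. *Phys. Rev. D* **60** 053009.

[9] SACKS, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34** 751–768.

[10] SCHMÜDGEN, K. (2017). *The Moment Problem*. Springer.

[11] SKIBINSKY, M. AND RUKHIN, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map. *Ann. Inst. Statist. Math.* **41** 699–716.

[12] STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

[13] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

[14] TITCHMARSH, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

[15] WOODROOFE, M. AND WANG, H. (2000). The problem of low counts in a signal plus noise model. *Ann. Statist.* **28** 1561–1569.

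[16] ZHANG, T. (2006). Existence of the signal in the signal plus background model. *IMS Lecture Notes Monogr. Ser.* **50** 144–155. arXiv:math/0611685.

[17] ZHANG, T. AND WOODROOFE, M. (2005). Admissible minimax estimation of the signal with known background. *Statist. Sinica* **15** 59–72.
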